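# Monotone $C^1$ extension from the feasible set of a variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a $C^1$ mapping that is monotone on a convex body $X\subset R^n$ extends to a monotone $C^1$ mapping on $R^n$. Call a mapping $\theta$-sectorial if the numerical ranges of its Jacobians lie in the sector of half-angle $\theta$. Then $\theta=0$ gives the gradients of convex functions, and $\theta=\pi/2$ gives all monotone mappings. For $n\ge3$ we prove that every $\theta$-sectorial mapping on $X$ has such an extension if and only if $X$ is strictly convex and $\theta\le\pi/3$. The extension can be chosen $(\theta+\pi/6)$-sectorial, and the loss $\pi/6$ is optimal at $\theta=0$. For $\theta\le\pi/3$, a suitable extension allows constraints that define a strictly convex body to be removed from the feasible reformulation of the KKT system without creating stationary points. On an arbitrary convex body we also characterize the individual mappings with a monotone $C^1$ extension, and the functions with a convex $C^2$ extension.

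*Key words:* Variational inequality problem, KKT system, monotone mapping, Whitney extension, numerical range.

## 1. Introduction

Let $X=\{x\in R^n\mid g(x)\le0\}$, where the components of $g:R^n\to R^m$ are convex and $C^2$, and let $F$ be a $C^1$ mapping from a neighborhood of $X$ into $R^n$. The variational inequality problem VIP(X,F) asks for $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X. \tag{1.1}$$

Its KKT system is

$$L(x,z):=F(x)+\nabla g(x)z=0,\qquad g(x)\le0,\quad z\ge0,\quad g(x)^Tz=0. \tag{1.2}$$

With the Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$, the solutions of (1.2) are the zeros of the $C^1$ merit function

$$\Psi(x,z)=\tfrac12\|L(x,z)\|^2+\tfrac12\sum_i\phi(-g_i(x),z_i)^2 .$$

Facchinei et al. minimize $\Psi$ without constraints in [6], and subject to $z\ge0$ in [7]. Both approaches use $F$, and a sign condition on its Jacobian, at points outside $X$. Tong and Xiao [13] observed that $F$ may be defined, or monotone, only on $X$. They therefore solve

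$$\min\Psi(x,z)\quad\text{s.t.}\quad g(x)\le0,\ z\ge0. \tag{1.3}$$

Their algorithm projects onto $X$, and they leave as a further topic the possibility of keeping only the necessary constraints.

The values of $F$ outside $X$ affect neither (1.1) nor (1.2), so we are free to change them. If $F$ can be made $C^1$ and monotone on $R^n$ in this way, the constraints $g(x)\le0$ in (1.3) become superfluous.

The classical theorems do not provide such an extension. Whitney's theorem [14] preserves smoothness but not monotonicity, while maximal monotone extensions ([9], [5]) may be multivalued. Ryu et al. [12, Proposition 3] showed that monotonicity and a Lipschitz bound cannot always be extended together from three points. For convex functions, smooth extension under a positive definite Hessian was studied by Yan [15]. Azagra and Mudarra characterized convex extendability in the classes $C^1$ and $C^{1,\omega}$ [2], and in $C^\infty$ from compact convex sets [3]. For finite orders above one, the general extension results of [3] lose derivatives.

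This leaves two questions:

(1) Which monotone $C^1$ mappings on $X$ extend to monotone $C^1$ mappings on $R^n$?

(2) Which conditions on the shape of $X$ and on the asymmetry of $F'$ guarantee an extension?

Section 2 answers the first question and its analogue for convex $C^2$ functions. Section 3 constructs an extension when $X$ is strictly convex and the asymmetry angle is at most $\pi/3$, and applies it to (1.3). The examples in Section 4 show that both conditions are necessary when $n\ge3$, which completes the main result, Theorem 4.1.

We use the following notation. Apart from Corollary 3.1, $X$ may be any *convex body*, that is, a compact convex set with nonempty interior. It is *strictly convex* if its boundary contains no segment. We write $P$ for the projection onto $X$, $d(y)=\|y-Py\|$, $U_r=\{y\mid d(y)<r\}$, and $N_X(x)$ for the normal cone. The Jacobian of $F$ is $F'$. A *modulus* is a bounded nondecreasing function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$. Estimates such as $o(d)$ are uniform as $d\to0$.

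After multiplication by a cutoff function, we regard $F$ as a compactly supported $C^1$ mapping on $R^n$, with no sign condition outside $X$. An *extension* of $F$ is a $C^1$ mapping $\tilde F:R^n\to R^n$ with $\tilde F=F$ on $X$. Then also $\tilde F'=F'$ on $X$.

For $0\le\theta\le\pi/2$ put

$$\Sigma_\theta=\{te^{i\alpha}\mid t\ge0,\ |\alpha|\le\theta\},\qquad \mathcal K_\theta=\{A\in R^{n\times n}\mid \xi^*A\xi\in\Sigma_\theta\ \text{for all }\xi\in\mathbb C^n\}.$$

The set $\mathcal K_\theta$ is a closed convex cone. It contains the symmetric positive semidefinite matrices and is stable under $A\mapsto M^TAM$. We call $F$ *$\theta$-sectorial* on a set if $F'\in\mathcal K_\theta$ there. On a convex body, $0$-sectorial means that $F$ is the gradient of a convex function, and $\pi/2$-sectorial means that $F$ is monotone. These notions are invariant under the change of coordinates $F(x)\mapsto M^TF(Mx+c)$ with $M$ invertible.

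A locally bounded measurable mapping $T$ on an open set is called $\theta$-sectorial if $-\int T\nabla\varphi^T\,dy\in\mathcal K_\theta$ for every test function $\varphi\ge0$. Equivalently, its mollifications are $\theta$-sectorial. Monotone mappings have this property with $\theta=\pi/2$, and gradients of convex functions have it with $\theta=0$.

## 2. Extension Conditions

We show first that a possibly discontinuous extension with the correct first-order behavior along $X$ can be made $C^1$. Fix a smooth radial probability density $\varphi$ supported in $\|\zeta\|\le1/2$. Part (i) below is Lieberman's regularized distance [8].

**Lemma 2.1**

(i) *There is a convex function $\rho$ on $R^n$, smooth outside $X$, with $2d/3\le\rho\le2d$, $\|\nabla\rho\|\le C$ and $\|\nabla^2\rho\|\le C/d$.*

(ii) *For every modulus $\omega$ there is a convex, strictly increasing function $\tau$ on $[0,\infty)$, of class $C^2$ on $(0,\infty)$, such that $\tau(0)=0$, $\tau(t)\ge t\omega(t)$, and both $\tau'(t)$ and $t\tau''(t)$ tend to $0$ as $t\to0$.*

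(iii) *Let $Z_0$ be compact and convex, and let $Z_1$ be compact and disjoint from $Z_0$. There is a convex $C^2$ function $b$ on $R^n$ that vanishes on $Z_0$ together with its first two derivatives and satisfies $\nabla^2b\succeq I$ on $Z_1$.*

*Proof.* (i) The function $D(y,t)=\int d(y+t\zeta)\varphi(\zeta)\,d\zeta$ is jointly convex and $\frac12$-Lipschitz in $t$. Hence $D(y,t)=t$ has a unique solution $t=\rho(y)\ge0$, and $|\rho-d|\le\rho/2$. The epigraph of $\rho$ is the convex set $\{D(y,t)\le t\}$. For $t>0$ the function $D$ is smooth, with bounded first derivatives and with second derivatives $O(1/t)$. The implicit function theorem gives the remaining assertions.

(ii) Enlarge $\omega$ so that it is continuous and positive for $t>0$, and set $\tau'(t)=t^{-1}\int_{2t}^{4t}\omega$. This function is nondecreasing and tends to $0$. Moreover, $\tau(t)\ge\frac t2\tau'(t/2)\ge t\omega(t)$ and $t\tau''(t)=4\omega(4t)-2\omega(2t)-\tau'(t)$.

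(iii) By compactness, there are finitely many closed balls containing $Z_0$ whose intersection misses $Z_1$. If their centers and radii are $c_j$ and $R_j$, take a large multiple of $\sum_j(\|y-c_j\|^2-R_j^2)_+^3$. □

**Lemma 2.2** *Let $Y\supset X$ be closed and convex, and let $F$ be $\theta$-sectorial on $X$. If $\theta=0$, assume $Y=R^n$. Suppose that $T$ is measurable on $U_r\setminus X$ and that*

(a) *$\|T-F\|\le\omega(d)d$ almost everywhere, for some modulus $\omega$;*

(b) *for some $c\in(0,1)$, $T$ is $\theta$-sectorial on the open ball $B(y,c\,d(y))$ whenever $y\in Y$ and $0<d(y)<r/2$.*

*Then $F$ has an extension that is $\theta$-sectorial on $Y$.*

*Proof.* Apply Lemma 2.1(ii) to the modulus $\sqrt{\omega(3t)}$ and put $\sigma=\tau\circ\rho$. Then $\sigma$ is convex, it is positive and $C^2$ outside $X$, and

$$\sigma=o(d),\qquad\nabla\sigma=o(1),\qquad\nabla^2\sigma=O(1/d),\qquad\omega(2d)d=o(\sigma). \tag{2.1}$$

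Choose $r'<r/2$ so that $\sigma<cd$ on $U_{r'}\setminus X$. On this set define

$$(\mathcal ST)(y)=\int\big(I+\nabla\sigma(y)\zeta^T\big)\,T(y+\sigma(y)\zeta)\,\varphi(\zeta)\,d\zeta .$$

Thus $\mathcal ST=a(y,\sigma)+\beta(y,\sigma)\nabla\sigma$, where

$$a(y,s)=\int T(y+s\zeta)\varphi\,d\zeta,\qquad\beta(y,s)=\int\zeta^TT(y+s\zeta)\varphi\,d\zeta .$$

Taking $y+s\zeta$ as the integration variable shows that $a$ and $\beta$ are smooth for $s>0$. Their first derivatives are bounded by $C/s$ times the essential supremum of $\|T\|$ on $B(y,s/2)$. Hence $\mathcal ST$ is $C^1$, and its Jacobian at a point depends continuously on $T\in L^1_{\rm loc}$.

If $T$ is $C^1$ and $M=I+\zeta\nabla\sigma^T$, then

$$(\mathcal ST)'=\int M^TT'(y+\sigma\zeta)M\,\varphi\,d\zeta+\beta\nabla^2\sigma,\qquad \beta=\int\zeta^T\big(T(y+\sigma\zeta)-T(y)\big)\varphi\,d\zeta. \tag{2.2}$$

If $T$ is also $\theta$-sectorial on $B(y,\sigma)$, then $\beta\ge0$, so this Jacobian lies in $\mathcal K_\theta$. By (b) and mollification, the given $T$ satisfies $(\mathcal ST)'\in\mathcal K_\theta$ on $(Y\cap U_{r'})\setminus X$.

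Apply (2.2) to $F$, for which $\beta=O(\sigma)$. By (2.1), $\mathcal SF-F=o(d)$ and $(\mathcal SF)'-F'=o(1)$. Condition (a) and the derivative bounds above give

$$\|\mathcal S(T-F)\|\le C\omega(2d)d,\qquad\|(\mathcal S(T-F))'\|\le C\omega(2d)d\,\big(1/\sigma+\|\nabla^2\sigma\|\big)=o(1).$$

So the mapping $\hat F$, equal to $F$ on $X$ and to $\mathcal ST$ elsewhere, is $C^1$ on $U_{r'}$ and $\theta$-sectorial on $Y\cap U_{r'}$.

Let $\chi$ be a smooth cutoff equal to $1$ on $U_{r'/3}$ and supported in $U_{2r'/3}$. Take $b$ from Lemma 2.1(iii) with $Z_0=X$ and $Z_1=\{r'/3\le d\le2r'/3\}$. If $\theta>0$, then $\chi\hat F+K\nabla b$ is the required extension for large $K$. If $\theta=0$, write $\hat F=\nabla\hat f$ on the convex set $U_{r'}$ and use $\nabla(\chi\hat f+Kb)$. □

The criterion below involves only the first-order data of $F$ on $X$, through

$$F_1(y)=F(Py)+F'(Py)(y-Py).$$

**Theorem 2.1** *Let $X$ be a convex body. The following are equivalent.*

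(a) *$F$ has a monotone extension.*

(b) *There is a monotone mapping $T$ on $U_1$, not necessarily continuous, with $T=F$ on $X$ and $T-F_1=o(d)$.*

(c) *There is a modulus $\omega$ such that, for all finite families $y_i\in U_1$ and weights $w_{ij}=w_{ji}\ge0$,*

$$\sum_i\Big(F_1(y_i)^T\ell_i+\omega(d(y_i))\,d(y_i)\,\|\ell_i\|\Big)\ge0,\qquad\ell_i:=\sum_jw_{ij}(y_i-y_j). \tag{2.3}$$

*Proof.* For any vectors $u_i$,

$$\sum_iu_i^T\ell_i=\sum_{i<j}w_{ij}(u_i-u_j)^T(y_i-y_j). \tag{2.4}$$

If (a) holds, take $u_i=\tilde F(y_i)$. Since $\tilde F-F_1=o(d)$, we obtain (c).

Assume (c), and let $D_y$ be the closed ball with center $F_1(y)$ and radius $\omega(d(y))d(y)$. The left side of (2.3) is the maximum of (2.4) over $u_i\in D_{y_i}$. Fix the points and let the weights range over a simplex. The minimax theorem gives $u_i\in D_{y_i}$ with $(u_i-u_j)^T(y_i-y_j)\ge0$ for all $i,j$. Compactness of $\prod_{y\in U_1}D_y$ now gives a monotone selection $T(y)\in D_y$, which proves (b).

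A monotone mapping on an open set is continuous almost everywhere, hence measurable. As $F-F_1=o(d)$, Lemma 2.2 shows that (b) implies (a). □

For convex functions, $n+2$ points suffice. The first step of the proof is the sandwich argument of Baron, Matkowski and Nikodem [4].

**Corollary 2.1** *Let $f$ be $C^2$ near the convex body $X$, and let $f_2(y)$ be the value at $y$ of its second-order Taylor polynomial at $Py$. Then $f|_X$ extends to a convex $C^2$ function on $R^n$ if and only if there is a modulus $\omega$ such that, with $\varepsilon=\omega(d)d^2$,*

$$f_2(y_0)-\varepsilon(y_0)\le\sum_{i=1}^{n+1}\lambda_i\big(f_2(y_i)+\varepsilon(y_i)\big) \tag{2.5}$$

*for every convex combination $y_0=\sum_{i=1}^{n+1}\lambda_iy_i$ of points of $U_1$.*

*Proof.* Necessity follows from Taylor's formula. Conversely, let $f_0$ be the convex hull of $f_2+\varepsilon$ on $U_1$. By (2.5) and Carathéodory's theorem [11, Corollary 17.1.5], $|f_0-f_2|\le\varepsilon$. Hence $f_0=f$ on $X$ and $f_0-f=o(d^2)$.

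Let $f_0$ be differentiable at $y\notin X$, let $\|v\|=1$, and put $s=\eta d(y)$ with $0<\eta<1$. Then

$$v^T\nabla f_0(y)\le\frac{f_0(y+sv)-f_0(y)}s\le v^T\nabla f(y)+C\eta d+\frac{o(d)}\eta .$$

As $\eta$ is arbitrary, $\nabla f_0-\nabla f=o(d)$. Apply Lemma 2.2 with $\theta=0$ and $T=\nabla f_0$. □

**Remark 2.1** If $F$ is monotone on $X$ and $F'$ is positive definite on $\partial X$, Lemma 2.2 applies with $T=F$. The problem thus concerns mappings whose Jacobian is only semidefinite at some boundary point. The stationarity theorem of [13] allows this case.

## 3. Projected Extension

Our construction modifies Robinson's normal map $F(Py)+y-Py$ [10]. We replace $P$ by a skewed projection whose matrix approaches $F'$ near $X$. The angle $\pi/6$ comes from the following identity.

**Lemma 3.1** *Let $A\in\mathcal K_\theta$ with $\theta\le\pi/3$. Then*

$$p^*Ap+k^*Ap+k^*Ak\in\Sigma_{\theta+\pi/6}\quad\text{for all }p,k\in\mathbb C^n. \tag{3.1}$$

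*In particular, $|k^TAp|\le2(p^TAp)^{1/2}(k^TAk)^{1/2}$ for real $p,k$.*

*Proof.* Put $q(\xi)=\xi^*A\xi$. Expansion shows that the expression in (3.1) equals

$$\frac1{\sqrt3}\Big(e^{i\pi/6}q(p+e^{i\pi/3}k)+e^{-i\pi/6}q(p+e^{-i\pi/3}k)\Big).$$

Both terms lie in the convex cone $\Sigma_{\theta+\pi/6}$. For real vectors the expression is therefore nonnegative. Replacing $k$ by $tk$, $t\in R$, gives the last assertion. □

Strict convexity is used only through the next lemma. Hessians of convex functions are understood as matrix-valued measures.

**Lemma 3.2** *Let $X_1$ be a strictly convex body with distance function $d_1$. There is a convex function $\Theta$ on $R^n$, vanishing on $X_1$, such that*

(i) *$\nabla\Theta=o(d_1)$ almost everywhere;*

(ii) *for every $K>0$ there is $r>0$ with $\nabla^2\Theta\succeq Kd_1^2I$ on $\{0<d_1<r\}$.*

*Proof.* Let $(a,\nu)$ range over the compact set of boundary points of $X_1$ with their unit outer normals. For $0<r\le1$, let $\lambda(r)$ be the largest $\lambda\le1/r$ such that

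$$\nu^T(x-a)+\lambda r\|x-a\|^2\le r/4\quad\text{for all }x\in X_1\text{ and all }(a,\nu). \tag{3.2}$$

Fix $\lambda>0$. Inequality (3.2) holds if $\|x-a\|^2\le1/(4\lambda)$, so $\lambda(r)$ is bounded away from zero. On the remaining triples, strict convexity and compactness bound $\nu^T(x-a)$ above by a negative constant. Thus (3.2) holds for small $r$, and $\lambda(r)\to\infty$ as $r\to0$.

Define

$$q_r(y)=\max_{(a,\nu)}\big\{\nu^T(y-a)+\lambda(r)r\|y-a\|^2\big\},\qquad\Theta=\sum_{r=1,\frac12,\frac14,\dots}r\lambda(r)^{-1/2}(q_r-r/2)_+ .$$

The series converges locally uniformly, and its terms are convex. On $\{d_1<1\}$ the $q_r$ have a common Lipschitz constant $C$, so $q_r\le r/4+Cd_1$. The term with index $r$ therefore vanishes near $y$ if $r>4Cd_1(y)$. Hence

$$\|\nabla\Theta\|\le C\sum_{r\le4Cd_1}r\lambda(r)^{-1/2}=o(d_1).$$

Outside $X_1$ we have $q_r\ge d_1$. On $\{r/2<d_1<2r\}$, the term with index $r$ thus has Hessian at least $2\lambda(r)^{1/2}r^2I\succeq\frac12\lambda(r)^{1/2}d_1^2I$. This proves (ii). □

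In the next theorem, $Y$ represents the constraints that are kept.

**Theorem 3.1** *Let $X=X_1\cap Y$ be a convex body, where $X_1$ is a strictly convex body and $Y$ is closed and convex. Let $F$ be $\theta$-sectorial on $X$ with $\theta\le\pi/3$. Then $F$ has an extension that is $(\theta+\pi/6)$-sectorial, and hence monotone, on $Y$. If $X$ itself is strictly convex, one may take $Y=R^n$.*

*Proof.* Fix a closed ball $\bar B(a,R)\subset X$. For $y\in Y$, the point $(Ry+d_1(y)a)/(R+d_1(y))$ belongs to $X_1\cap Y$. So $d_1\le d\le C_0d_1$ on $Y\cap U_1$, for some $C_0\ge1$. Consequently, the open set

$$V=\{y\mid d(y)<4C_0d_1(y)\}$$

contains $B(y,d(y)/(2C_0))$ for every $y\in(Y\cap U_1)\setminus X$. By Lemma 2.2, it suffices to construct near $X$ a mapping $T=F+o(d)$ that is $(\theta+\pi/6)$-sectorial on $V$. We do this in four steps.

**(1) The matrix field.** Put $\Lambda=1+\sup\|F'\|$ and $\delta_j=2^{-j}$. Mollifying $F'\circ P$ gives matrix fields $B_j$ with values in $\mathcal K_\theta$ such that $\|B_j-F'\circ P\|\le\delta_j/16$. Let $M_j$ be a common Lipschitz constant of $B_j$ and $B_{j+1}$. With $\Theta$ from Lemma 3.2, choose $1>r_1>r_2>\cdots$ so that

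(R1) $\log(r_j/r_{j+1})\ge\delta_j^{-1/2}$;

(R2) $\|F'(y)-F'(\bar y)\|\le\delta_j/16$ whenever $\|y-\bar y\|\le2(8\Lambda/\delta_j)^{1/2}r_j$;

(R3) $\nabla^2\Theta\succeq64\Lambda M_j^2\delta_j^{-2}d^2I$ on $V\cap U_{2r_j}$.

On the shell $r_{j+1}\le d\le r_j$, define

$$\chi=\frac{\log(d/r_{j+1})}{\log(r_j/r_{j+1})},\quad B=\chi B_j+(1-\chi)B_{j+1},\quad\delta=\chi\delta_j+(1-\chi)\delta_{j+1},\quad Q=B+\delta I.$$

The field $Q$ is locally Lipschitz on $U_{r_1}\setminus X$, takes values in $\mathcal K_\theta$, and satisfies $\|Q\|\le\Lambda$. All estimates below refer to the $j$th shell, where $\delta_j/2\le\delta\le\delta_j$. By (R1), the derivative of $Q$ in a direction $v$ satisfies

$$\|\partial_vQ\|\le M_j\|v\|+\delta_j^{3/2}\,|\nabla d^Tv|/d. \tag{3.3}$$

**(2) The skewed projection.** Let $x=x(y)\in X$ be the unique solution of the strongly monotone affine variational inequality

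$$\nu:=Q(y)(y-x)\in N_X(x),$$

and put

$$h=y-x,\qquad T_0(y)=F(x)+\nu.$$

If $\bar x=x(\bar y)$, adding the two variational inequalities gives

$$\delta\|x-\bar x\|\le\|Q(y)(y-\bar x)-Q(\bar y)(\bar y-\bar x)\|.$$

So $x$, $\nu$ and $T_0$ are locally Lipschitz.

Since $\nu^T(Py-x)\le0$, Lemma 3.1 yields $h^TQh\le(y-Py)^TQh\le2(h^TQh)^{1/2}\Lambda^{1/2}d$. Therefore

$$\|h\|^2\le8\Lambda d^2/\delta_j. \tag{3.4}$$

Together with (R2), this shows

$$\|B(y)-F'(\bar y)\|\le\delta/4\quad\text{for all }\bar y\in[x,y]. \tag{3.5}$$

Hence $\|T_0(y)-F(y)\|\le\frac54\delta\|h\|\le C\delta_j^{1/2}d$, that is, $T_0-F=o(d)$.

**(3) The Jacobian.** We claim that $x'^T\nu'$ is symmetric and positive semidefinite almost everywhere. Semidefiniteness follows from the monotonicity of $N_X$. For symmetry, note that $\bar y\mapsto\nu(y)^Tx(\bar y)$ is maximal at $\bar y=y$. Thus the one-form $\sum_i\nu_i\,dx_i$ vanishes almost everywhere. Since $x$ and $\nu$ are locally Lipschitz, its distributional exterior derivative is $\sum_id\nu_i\wedge dx_i$. This vanishes too, which proves the claim.

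Write $\nu'=Q(I-x')+E$, where $Ev=(\partial_vQ)h$. For $\xi\in\mathbb C^n$, put $p=x'\xi$, $k=\xi-p$ and $A=F'(x)\in\mathcal K_\theta$. Since $T_0'=Ax'+\nu'$,

$$\xi^*\Big(T_0'+\frac2\delta E^TE\Big)\xi=\big(p^*Ap+k^*Ap+k^*Ak\big)+\xi^*x'^T\nu'\xi+(t+w), \tag{3.6}$$

where

$$t=\delta\|k\|^2+\frac2\delta\|E\xi\|^2,\qquad w=k^*(B-A)k+k^*E\xi .$$

The first term in (3.6) lies in $\Sigma_{\theta+\pi/6}$ by Lemma 3.1. The second is real and nonnegative. By (3.5),

$$|w|\le\frac\delta4\|k\|^2+\frac\delta4\|k\|^2+\frac1\delta\|E\xi\|^2=\frac t2,$$

so $t+w\in\Sigma_{\pi/6}$. We conclude that

$$T_0'+\frac2\delta E^TE\in\mathcal K_{\theta+\pi/6}\quad\text{almost everywhere}. \tag{3.7}$$

**(4) The correction.** From (3.3) and (3.4),

$$\frac2\delta E^TE\preceq64\Lambda\big(M_j^2\delta_j^{-2}d^2I+\delta_j\nabla d\,\nabla d^T\big). \tag{3.8}$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=64\Lambda\delta_j$ on $(r_{j+1},r_j)$. Then $\psi'(d)=o(d)$. Since $d$ is convex, $\nabla^2(\psi\circ d)\succeq\psi''(d)\nabla d\,\nabla d^T$. Set

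$$T=T_0+\nabla(\Theta+\psi\circ d).$$

We have $T-F=o(d)$. By (R3) and (3.8), the Hessian of $\Theta+\psi\circ d$ dominates $\frac2\delta E^TE$ on $V\cap U_{r_1}$. By (3.7), $T$ is $(\theta+\pi/6)$-sectorial there. □

**Remark 3.1** By a result of Asplund [1], $\mathcal K_{\pi/3}$ is the set of 3-cyclically monotone matrices. Theorem 3.1 covers the gradient of every convex $C^2$ function, however degenerate its Hessian is.

We now return to (1.3). Stationary points are understood in the KKT sense, and the computation follows [7] and [13].

**Corollary 3.1** *Let $X=\{g\le0\}$ be a convex body, and let $F$ be $\pi/3$-sectorial on $X$. Let $J\subset\{1,\dots,m\}$ be such that the constraints with $i\notin J$ define a strictly convex body. Then $F$ has an extension $\tilde F$, with merit function $\tilde\Psi$, such that every stationary point of*

$$\min\tilde\Psi(x,z)\quad\text{s.t.}\quad g_J(x)\le0,\ z\ge0 \tag{3.9}$$

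*satisfies $x\in X$ and is a stationary point of (1.3).*

*Proof.* Apply Theorem 3.1 with $Y=\{g_J\le0\}$, and form $L$ with $\tilde F$. Let $\alpha_i,\beta_i$ be the partial derivatives of $\frac12\phi^2$ at $(-g_i(x),z_i)$. Direct calculation gives $\alpha_i\beta_i\ge0$, with equality only if $\phi(-g_i(x),z_i)=0$. Also, $\alpha_i\le0$ if $z_i=0$, and $\beta_i=0$ if $g_i(x)=0$ and $z_i\ge0$.

At a stationary point of (3.9) there are $\mu,\lambda\ge0$ with $\mu_i=0$ for $i\notin J$, $\mu_ig_i(x)=\lambda_iz_i=0$, and

$$(L_x')^TL+\nabla g\,(\mu-\alpha)=0,\qquad\nabla g^TL+\beta=\lambda.$$

Multiply the first equation by $L^T$ and use the second. Since $\mu^T\beta=0$,

$$L^TL_x'L+\alpha^T\beta+(-\alpha^T\lambda)+\mu^T\lambda=0.$$

The first term is nonnegative because $x\in Y$ and $z\ge0$, and so are the other three. Hence $\alpha^T\beta=0$, which gives $g(x)\le0$. For $x\in X$ the gradients of $\tilde\Psi$ and $\Psi$ agree, so the same multipliers serve for (1.3). □

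For instance, let $X$ be the intersection of a ball with the nonnegative orthant, as in the first two examples of [13]. For $\pi/3$-sectorial $F$, only the bounds $x\ge0$ and $z\ge0$ need to be kept.

## 4. Examples

The first example shows that the angles in Theorem 3.1 are sharp at $\theta=\pi/3$ and at $\theta=0$.

**Example 1** *Let $X\subset R^n$ be any convex body, $n\ge2$. For each $\theta>\pi/3$, some cubic polynomial mapping is $\theta$-sectorial on $X$ and has no monotone extension. For each $\theta'<\pi/6$, some quartic polynomial is convex on $X$ and its gradient has no $\theta'$-sectorial extension.*

Let $\kappa>0$, and take as origin a boundary point touched by a ball contained in $X$. We can choose affine coordinates $(s,t,x_3,\dots,x_n)$ so that $X\subset\{t\ge0\}$ and $(s,\kappa s^2,0,\dots,0)\in X$ for small $|s|$. Put

$$F=\big(st+s^3/3,\ t+\gamma s^2/2,\ 0,\dots,0\big)^T,\qquad\gamma=1-4\sin^2\theta .$$

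The nonzero block of $F'$ is

$$\begin{pmatrix}t&0\\0&0\end{pmatrix}+\begin{pmatrix}s&0\\0&1\end{pmatrix}\begin{pmatrix}1&1\\\gamma&1\end{pmatrix}\begin{pmatrix}s&0\\0&1\end{pmatrix}.$$

For $0<\theta<\pi/2$, the sector angle of the middle matrix has tangent $(1-\gamma)/\sqrt{4-(1+\gamma)^2}=\tan\theta$. The endpoint cases are immediate. So $F$ is $\theta$-sectorial on $X$.

Suppose that $F$ has a $\theta'$-sectorial extension, where $0<\theta'\le\pi/2$. Let $u,v$ be its first two components on the $(s,t)$-plane, and put $c=\cot\theta'$ and $\alpha=-\gamma s/2$. For $\xi=(1,\alpha(1+ic),0,\dots,0)^T$, the inequality $\operatorname{Re}\xi^*\tilde F'\xi\ge c\operatorname{Im}\xi^*\tilde F'\xi$ reads

$$u_s+\alpha(1-c^2)u_t+\alpha(1+c^2)v_s+\alpha^2(1+c^2)v_t\ge0. \tag{4.1}$$

Consider the arc $t(s)$, $|s|\le\ell$, with $\dot t=\alpha(1-c^2)$ and $t(\pm\ell)=\kappa\ell^2$. With dots denoting derivatives along the arc, (4.1) becomes

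$$\dot u+(1+c^2)\big(\alpha\dot v+c^2\alpha^2v_t\big)\ge0. \tag{4.2}$$

For small $\ell$ the endpoints lie in $X$, so $\int\dot u\,ds=2\kappa\ell^3+2\ell^3/3$. As $\ell\to0$ we have $t(s)=O(\ell^2)$ and $v_t\to1$. Comparison with the point $(s,\kappa s^2)\in X$ gives $v=t(s)+\gamma s^2/2+o(\ell^2)$ on the arc. Integration by parts then yields

$$\int\alpha\dot v\,ds=-(1+c^2)\int\alpha^2ds+o(\ell^3).$$

Since $\int\alpha^2ds=\gamma^2\ell^3/6$, integrating (4.2) and letting $\ell\to0$ gives

$$\gamma^2\le4(1+3\kappa)\sin^2\theta'. \tag{4.3}$$

If $\theta>\pi/3$, then $\gamma^2>4$, and (4.3) fails for $\theta'=\pi/2$ and small $\kappa$. If $\theta=0$, then $\gamma=1$ and $F=\nabla(s^2t/2+s^4/12+t^2/2)$. In this case (4.3) fails for $\theta'<\pi/6$ and small $\kappa$. □

On a strictly convex body, the gradient of this convex polynomial thus has a monotone extension, but no monotone extension of it is a gradient.

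**Example 2** *Let $n\ge3$ and let $X$ be a convex body that is not strictly convex. Some $C^2$ function is convex on $X$ and its gradient has no monotone extension.*

*Coordinates.* Place the origin on a boundary segment. Take two independent linear functions that vanish on it, one of them supporting $X$. They map $X$ onto a planar convex body with $0$ on its boundary. Choose linear coordinates $(p,q)$ in that plane so that $p\ge0$ on the body and the positive $q$-axis is a boundary ray of its tangent cone at $0$. Then there are $a_j\in X$ with $q(a_j)>0$ and $p(a_j)/q(a_j)\to0$.

The set $X_0=X\cap\{p=q=0\}$ contains a segment. Choose an affine function $t$ with $t(X_0)=[e,e^{13}]$, and a segment $S\subset X_0$ with the same image. Complete $(t,p,q)$ to affine coordinates in which $S$ lies on the $t$-axis.

For large $j$, the segment $(1-1/j)S+a_j/j\subset X$ contains a segment $S_j$ parallel to $S$ on which $t$ runs through $[e^2,e^{12}]$. Its other coordinates tend to zero. Its $(p,q)$-coordinates satisfy $q_j>0$ and $p_j/q_j\to0$. Put $\varrho=(p^2+q^2)^{1/2}$ and $\varrho_j=(p_j^2+q_j^2)^{1/2}$. Apply Lemma 2.1(ii) to a modulus with $\omega(\varrho_j)\ge(p_j/\varrho_j)^{1/2}$. Then

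$$\varepsilon_j:=\tau(\varrho_j)\to0,\qquad p_j=o(\varepsilon_j).$$

*The function.* Let $A(t)=t^{-1}+\eta t^{-1/2}$ and $k(t)=-t\,w(\log t)$, where $w(s)=(s-2)(12-s)/4$. Define

$$\mathcal J=\int_{e^2}^{e^{12}}\Big(\frac2t+\frac{k'}t+k'\,(Ak)'\Big)dt.$$

For $\eta=0$, the substitution $s=\log t$ gives $\mathcal J=\int_2^{12}(2-w+w'^2)\,ds=-5/6$. Fix $\eta>0$ so small that $\mathcal J<0$. Set

$$\Phi(t,p,\varepsilon)=\tfrac12A(t)p^2+p\varepsilon\log t+(2t\log t+K)\varepsilon^2,\qquad1\le t\le e^{14},\quad p,\varepsilon\ge0.$$

Without the term containing $\eta$, the Hessian of $\Phi$ in $(t,p)$ has $pp$-entry $1/t$ and determinant $p\varepsilon/t^3+\varepsilon^2/t^2$. The Hessian of $p^2t^{-1/2}$ is positive semidefinite, and positive definite for $p>0$. So the $(t,p)$-Hessian of $\Phi$ is positive definite on the compact set $p+\varepsilon=1$.

The constant $K$ enters only the $\varepsilon\varepsilon$-entry of the full Hessian. For large $K$, that Hessian is therefore positive definite on this set. By homogeneity in $(p,\varepsilon)$, $\Phi$ is convex on its whole domain. It is also nondecreasing in $\varepsilon$. Hence

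$$f=\Phi(t,p,\tau(\varrho))$$

is convex on $\{1\le t\le e^{14},\ p\ge0\}$. It is $C^2$ for $t>0$, because the derivatives of $p\tau(\varrho)$ and $\tau(\varrho)^2$ up to order two tend to zero with $\varrho$.

By compactness, $1<t<e^{14}$ on $X\cap\{\varrho\le3r\}$ for some $r>0$. Let $\chi(\varrho)$ be a smooth cutoff equal to $1$ for $\varrho\le2r$ and to $0$ for $\varrho\ge5r/2$. Take $b$ from Lemma 2.1(iii) with $Z_0=X\cap\{\varrho\le r\}$ and $Z_1=X\cap\{\varrho\ge2r\}$. For large $K_1$, the function $\chi f+K_1b$ is $C^2$ near $X$ and convex on $X$. Let $F$ be its gradient. On $Z_0$ we have $F=\nabla f$ and $F'=\nabla^2f$.

*The obstruction.* Suppose that $F$ has a monotone extension, with $t$- and $p$-components $u$ and $v$. Displace $S_j$ in the $p$-direction by $\varepsilon_jk(t)$. Along the resulting arc, monotonicity gives

$$\dot u+\varepsilon_jk'\dot v\ge0. \tag{4.4}$$

The endpoints are not displaced. There $u=f_t=\varepsilon_j^2(2\log t+2+o(1))$. On $S_j$ we have $v=f_p=\varepsilon_j(\log t+o(1))$, and on $S$ we have $v_p=A(t)$. By continuity of $v_p$,

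$$v=\varepsilon_j\big(\log t+A(t)k(t)+o(1)\big)$$

uniformly on the arc. Integrate (4.4), treating the $o(1)$ term in $v$ by parts, and divide by $\varepsilon_j^2$. In the limit we obtain $\mathcal J\ge0$, a contradiction. □

**Example 3** On a box the obstruction already occurs for a polynomial. Let

$$X=\{(t,p,q)\mid|t|\le1,\ 0\le q\pm p\le1\},\qquad f=t^2p^2+(4t^2+64)q^2 .$$

The Hessian form of $f$ at $(a,b,c)$ is

$$2(tb+2pa)^2+6(q^2-p^2)a^2+2(qa+8tc)^2+(128-120t^2)c^2,$$

so $f$ is convex on $X$. If $\nabla f$ had a monotone extension, the argument of (4.4) on the arcs $(t,\varepsilon k(t),0)$ with $k(\pm1)=0$ would give

$$0\le\int_{-1}^1k'(t^2k)'\,dt=\int_{-1}^1(t^2k'^2-k^2)\,dt .$$

For $k=(1-t^2)^3$, however, $\int t^2k'^2=\frac9{10}\int k^2$. □

Theorem 3.1 and Examples 1 and 2 together prove our main result.

**Theorem 4.1** *Let $X\subset R^n$ be a convex body, $n\ge3$, and let $0\le\theta\le\pi/2$. Every $C^1$ mapping that is $\theta$-sectorial on $X$ has a monotone $C^1$ extension to $R^n$ if and only if $X$ is strictly convex and $\theta\le\pi/3$.*

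## 5. Conclusion

We have determined, in dimension at least three, for which convex bodies and sector angles a monotone $C^1$ extension always exists. Up to the angle $\pi/3$, constraints that define a strictly convex body can be dropped from the feasible reformulation of the KKT system once $F$ is replaced by a suitable extension. For larger angles, or in the presence of a boundary segment, a global monotone $C^1$ extension can fail to exist, and Theorem 2.1 gives the criterion for each individual mapping.

Two matters remain open. For $n=2$, the sufficiency in Theorem 4.1 and the sharpness of $\pi/3$ hold, but we have not decided whether strict convexity is necessary. Also, our extension is built from skewed projections and integrals, and we make no claim that evaluating it is cheaper than projecting onto $X$.
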